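\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\jump}{\mathrm{jump}}
\newcommand{\drop}{\mathrm{drop}}
\newcommand{\nm}{\mathrm{name}}

\begin{document}

\title{Online competitive LZ78 compression with random access:\\
a simpler, deterministic proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dutta, Levi, Ron and Rubinfeld (2013) gave a randomized online variant of LZ78
that lengthens the compressed string by a factor of at most $1+\eps$ with high
probability, and recovers any input symbol in expected time
$O(\log n+1/\eps^2)$. We obtain these guarantees from a different scheme with a
shorter proof. The proof counts disjoint paths in a tree and runs a doubling
search. It uses neither probability nor their spanner construction. The scheme is
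deterministic, so both bounds hold in the worst case, for every $0<\eps\le1$.
The model is theirs: the input is binary, its length $n$ (or an upper bound) is
known in advance, and an LZ78 codeword takes $\lceil\log n\rceil+1$ bits.
\end{abstract}

\section{Introduction}

A reader of a large compressed file often wants only a few symbols of it. The
LZ78 scheme~\cite{LZ78} serves such a reader badly: Dutta, Levi, Ron and
Rubinfeld~\cite{DLRR} showed that recovering one symbol may require reading a
constant fraction of the codewords.

They therefore looked for a variant with fast random access that keeps two
features of LZ78. It should be \emph{competitive}, meaning that on no input is
its output much longer than that of LZ78. It should also be \emph{online},
meaning that output is appended as the input arrives, and that whatever has been
encoded so far can already be queried. Their main
theorem~\cite[Theorem~2]{DLRR} provides a randomized online scheme that is
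$(1+\eps)$-competitive with high probability. Its access time is
$O(\log n+1/\eps^2)$ in expectation and $O(\log n/\eps^2)$ with high probability.
In this paper we give a simpler proof that such a scheme exists.

\subsection{Our Results}

We work in the model of~\cite{DLRR}, with binary inputs of known length $n$ and
LZ78 codewords of $\lceil\log n\rceil+1$ bits. For every $0<\eps\le1$ we give a
deterministic online scheme that is $(1+\eps)$-competitive with LZ78 and has
worst-case access time $O(\log n+1/\eps^2)$ (Theorem~\ref{thm:main}). This
implies both of the time bounds above. A substring of length $s$ takes
additional time $O(s)$. The proof is self-contained.

Dutta et al.\ asked whether their sparse additional pointers can be placed
deterministically and online. Our scheme does so in a different output format:
the pointers of a node are written later than its codeword, and every codeword
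carries a short tag.

\subsection{Techniques}

The LZ78 phrases form a trie. To recover a symbol, one finds the phrase that
contains it and then the ancestor of that phrase at a given depth. Let
$k=\Theta(1/\eps)$. Following~\cite{DLRR}, we record a text position once per $k$
codewords, which reduces the first task to computing $k$ depths. What remains is
to compute depths and ancestors with little additional space.

In~\cite{DLRR} this is done by marking random nodes and joining them by a
transitive-closure spanner. The analysis consists of a lemma on the spanner, a
Chernoff bound for the length of the output, and expectation and tail bounds for
the gaps between marked nodes. As the gaps are irregular, the search must also
steer through the spanner without knowing how many marked nodes lie between it
and its target.

We use one rule in place of all this. For $h=k,2k,4k,\dots$, a node whose depth
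is a multiple of $h$ gets a pointer $h$ levels up, \emph{but only once it has a
descendant $h$ levels down}. The path to that descendant pays for the pointer.
The pointers are regularly spaced, so an ordinary doubling search finds
ancestors.

The case $h=k$ of this rule is considered in a footnote of~\cite{DLRR}, and set
aside because a codeword is output before the descendants of its node are known.
Our observation is that the old codeword need not know about the pointer. We
append the pointer when it has been paid for, and the next $k$ nodes on each
downward path spell out its address, using $(\log n)/(k-1)+O(1)$ bits each. A query
walks through these nodes anyway, and reads the address as it goes.

\subsection{Related Work}

Sadakane and Grossi~\cite{SG} obtain constant-time access on top of LZ78, with an
additive space overhead that dominates on highly compressible strings. Bille et
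al.~\cite{BLRSSW} obtain logarithmic access time for any grammar, at the cost of
a constant factor in space, and Duyster and Kociumaka~\cite{DK26} study the
time--space trade-off for grammars. De and Kempa~\cite{DeK} prove that access
requires time $\Omega(\log\log n)$ when the space is within a polylogarithmic
factor of the LZ78 size. These works concern static data structures. We know of
no proof of the online $(1+\eps)$-competitive result other than the original one.

The individual tools that we use are known. Selecting tree nodes by depth and
height, and counting them by disjoint paths, is standard. Gual\`a, Leucci and
Ziccardi~\cite{GLZ} maintain such a selection under leaf insertions, but they
write pointers into old nodes, which an online compressor cannot do. Along one
path our pointers form a regularly spaced skip list~\cite{Pugh}; see
Myers~\cite{Myers} for a related append-only structure with an additional pointer
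in every node. Cutting a label into pieces held by consecutive nodes of a path,
with a marker at the start of each group, is the \emph{label sharing} of
Ostrovsky, Perry and Rosenbaum~\cite{OPR}, who use it for distributed
verification. Our contribution is to use shared labels to locate pointers that
were written late.

\section{Preliminaries}\label{sec:prel}

\paragraph{The LZ78 compression scheme.}
LZ78 cuts $x\in\{0,1\}^n$, from left to right, into $m$ \emph{phrases}. Each
phrase is the shortest nonempty prefix of the remaining input that is not an
earlier phrase, except that the last one may be a repetition. Thus a phrase is an
earlier (or empty) phrase, its \emph{parent}, followed by one symbol. Its
codeword is the index of the parent together with that symbol.

The parent relation defines a tree, the \emph{trie}, whose root is the empty
phrase and which gains one leaf per phrase. The depth $d(v)$ of a node is the
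length of its phrase. We count a node among its own ancestors. The $t$-th symbol
of the phrase $v$ is then the last symbol of the ancestor of $v$ at depth $t$.

\paragraph{Word RAM model.}
Let $w=\lceil\log_2 n\rceil$. As in~\cite{DLRR}, a machine word and an LZ78
codeword both have $w+1$ bits, and arithmetic on words takes constant time. The
algorithms know $\eps$ and $n$. An upper bound on the input length may serve as
$n$ throughout.

\paragraph{Competitive schemes with random access support.}
A deterministic scheme is \emph{$\alpha$-competitive} with LZ78 if it outputs at
most $\alpha m(w+1)$ bits on every input. It is \emph{online} if it only appends
to its output and, as soon as a phrase has been read, the output so far supports
access to all symbols up to the end of that phrase.

\section{A Deterministic Scheme}

Fix $0<\eps\le1$ and let $k=\lceil10/\eps\rceil$. We first describe the additional
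pointers in terms of the trie, and then show how to write them online.

\subsection{Checkpoints in Trees}

\begin{defn}[Checkpoints]
A \emph{scale} is one of the numbers $k,2k,4k,\dots$\,. A \emph{checkpoint} is a
pair $(u,h)$ of a node and a scale such that $h$ divides $d(u)$ and $u$ has a
descendant $h$ levels below it.
\end{defn}

\begin{clm}\label{clm:count}
There are at most $2m/k$ checkpoints.
\end{clm}

\begin{proof}
Fix $h$. For each checkpoint $(u,h)$ choose a downward path of $h$ nodes that
starts at a child of $u$. Any node of this path determines $u$, as its lowest
proper ancestor of depth divisible by $h$. The paths are therefore disjoint, and
there are at most $m/h$ of them. Now sum over $h=k,2k,4k,\dots$\,.
\end{proof}

A checkpoint $(u,h)$ has two links. With $u'$ denoting the node $h$ levels above
$u$, they are
\[
\jump(u,h)=\begin{cases}(u',2h)&\text{if $2h$ divides $d(u')$,}\\
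(u',h)&\text{otherwise,}\end{cases}
\qquad
\drop(u,h)=\begin{cases}(u,h/2)&\text{if $h>k$,}\\
\text{the node }u&\text{if $h=k$.}\end{cases}
\]
There is no jump when $u$ is the root. The pairs on the right are again
checkpoints, since a path of $h$ nodes hangs below $u$, and hence a path of $2h$
nodes hangs below $u'$.

\begin{clm}\label{clm:search}
Let $(u,k)$ be a checkpoint and let $1\le t\le d(u)$. Start at $(u,k)$, and at each
checkpoint $(z,h)$ jump if $d(z)-t\ge h$ and drop otherwise. After $O(\log n)$
moves this walk ends at an ancestor $z$ of $u$ with $0\le d(z)-t<k$.
\end{clm}

\begin{proof}
The gap $g=d(z)-t$ never becomes negative, so $z$ is never the root. The walk ends
when it drops at scale $k$, and then $g<k$. It remains to count the moves.

One of $d(z)-h$ and $d(z)-2h$ is a multiple of $2h$, so at least one of any two
consecutive jumps doubles the scale. No checkpoint has scale above $n$, so the
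first drop comes within $O(\log n)$ moves.

Just after a drop to $(z,h)$, we have $g<2h$ and $2h$ divides $d(z)$. A jump from
there keeps the scale and leaves $g<h$, so it is followed by a drop. Thus from
the first drop on, the scale never grows and at least every second move is a
drop. This allows only $O(\log n)$ further moves.
\end{proof}

\subsection{Compression and Random Access Algorithms}

If $n<2^{20}$ or $\eps<1/n$ we use LZ78 itself, since full decompression then takes
time $O(n)=O(1/\eps)$. Assume from now on that neither holds.

\paragraph{The output format.}
Let $f=\lceil w/(k-1)\rceil$. The output consists of \emph{cells} of $w+f$ bits,
with addresses $1,2,\dots$\,. A cell holds a number ($w-2$ bits), a symbol (one
bit) and a \emph{tag} ($f+1$ bits). A tag is either an $f$-bit digit or one of the
two marks $\#$ and $*$. We check in the proof of Theorem~\ref{thm:main} that all
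numbers fit.
\begin{itemize}
\item A node other than the root has one \emph{phrase cell}, which holds the
address of its parent, its last symbol, and the tag defined below. The root has
address $0$.
\item A checkpoint $(u,h)$ has a \emph{record} of three consecutive cells tagged
$*$. They hold $d(u)$ and the addresses of $\jump(u,h)$ (or $0$ if there is none)
and $\drop(u,h)$.
\end{itemize}
For a checkpoint $(u,k)$, let $\nm(u)$ be the string of $k$ tags made of $\#$
followed by the address of its record, written as $k-1$ digits. If
$u_0,u_1,\dots$ are the nodes at depths $0,k,\dots$ on a path from the root, then
the tags at depths $1,2,3,\dots$ on this path are, for as far as the path extends,
\begin{equation}\label{eq:tags}
\underbrace{\#\ \cdots\ \#}_{1,\dots,k-1}\quad
\underbrace{\nm(u_0)}_{k,\dots,2k-1}\quad
\underbrace{\nm(u_1)}_{2k,\dots,3k-1}\quad\cdots
\end{equation}
The tag of a node depends only on its ancestors. Moreover, $\nm(u_i)$ begins $k$
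levels below $u_i$, so $(u_i,k)$ is a checkpoint by the time its name is needed.

\paragraph{The compression algorithm.}
Run LZ78. Whenever it adds a node $v$ to the trie, do the following.
\begin{enumerate}
\item Assign the next free addresses to the new checkpoints, and append their
records. (Each has the form $(u,h)$ with $u$ exactly $h$ levels above $v$.)
\item Append the phrase cell of $v$.
\end{enumerate}
Links and names refer only to nodes and checkpoints of the current trie, so every
address is known when it is written.

In addition, after every $k$-th cell append a \emph{counter} of $w+f$ bits, holding
the total length of the phrases whose cells have been written. Counters are not
given addresses. The layout is periodic, so any cell or counter can be read in
constant time.

\begin{clm}\label{clm:depth}
Given the address of a node $v$, in time $O(k)$ we can find $d(v)$ and, if
$d(v)>2k$, the record of a checkpoint $(u,k)$ with $u$ fewer than $3k$ levels above
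$v$.
\end{clm}

\begin{proof}
Follow parent addresses from $v$ for up to $2k$ steps. If the root is reached, we
know $d(v)$. Otherwise $d(v)=qk+j$ with $q\ge2$ and $0\le j<k$. By~\eqref{eq:tags},
the first $\#$ is met after $j$ steps, and the next $k-1$ tags are the digits of
$\nm(u_{q-2})$ in reverse order. They give the record of $(u,k)$ for $u=u_{q-2}$.
This record holds $d(u)$, and $d(v)=d(u)+2k+j$.
\end{proof}

\paragraph{The random access algorithm.}
To recover $x[\ell]$, do the following.
\begin{enumerate}
\item Find by binary search the last counter whose value $p$ is less than $\ell$,
treating the start of the output as a counter of value $0$. The phrase containing
position $\ell$ has its cell among the (at most) $k$ cells that follow.
\item Scan these cells, skipping those tagged $*$, and compute the phrase lengths by
Claim~\ref{clm:depth}. Adding them to $p$ in order gives the phrase $v$ and the
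number $t$ such that position $\ell$ is the $t$-th position of $v$.
\item If $d(v)-t\le3k$, let $z=v$. Otherwise take the checkpoint $(u,k)$ of
Claim~\ref{clm:depth}, which satisfies $d(u)>t$, and let $z$ be the end of the walk
of Claim~\ref{clm:search}.
\item Follow $d(z)-t$ parent addresses from $z$, and return the symbol found there.
\end{enumerate}

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:prel}, for every $0<\eps\le1$ there is a
deterministic online compression scheme that is $(1+\eps)$-competitive with LZ78
and supports access to any symbol of any input $x\in\{0,1\}^n$ in worst-case time
$O(\log n+1/\eps^2)$.
\end{thm}

\begin{proof}
\emph{Length.} By Claim~\ref{clm:count} there are at most $(1+6/k)m$ cells, and there
is at most one counter per $k$ cells. Each has $w+f\le(w+1)k/(k-1)$ bits. As
$k\ge10$, the ratio to the LZ78 length is at most
\[
\frac{k+6}{k}\cdot\frac{k+1}{k}\cdot\frac{k}{k-1}
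=1+\frac{8k+6}{k(k-1)}\le1+\frac{10}{k}\le1+\eps .
\]

\emph{The numbers fit.} Fewer than $2^{16}$ phrases have length below $16$, so
$m<2^{16}+n/16\le n/8$. Hence addresses and depths are at most $2m<2^{w-2}$. A
counter is at most $n<2^{w+f}$.

\emph{Access.} The algorithm returns the last symbol of the ancestor of $v$ at depth
$t$, which is $x[\ell]$. By Claims~\ref{clm:search} and~\ref{clm:depth}, its four
steps take time $O(\log n)$, $O(k^2)$, $O(k+\log n)$ and $O(k)$. After each phrase,
the output contains the cells and records of the whole current trie, so the same
algorithm works at that moment. Thus the scheme is online.
\end{proof}

\paragraph{Recovering a substring.}
To recover $s$ symbols ending at position $\ell$, run the algorithm on $\ell$ and keep
following parent addresses. This yields the symbols from right to left. On reaching
the root, go back in the output from the cell of the current phrase $v$ to the
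preceding phrase cell, and continue from there. This skips at most one record for
each scale $h\le d(v)$, so it takes time $O(\min\{\log n,d(v)\})$. Apart from the
phrase containing $\ell$, we leave a phrase only after producing all $d(v)$ of its
symbols. The total time is therefore $O(\log n+1/\eps^2+s)$.

\paragraph{Compression time.}
Let each node of the compressor's trie keep its own address and a list of the
addresses of its records, in order of scale. When $v$ is added, each scale
$h\le d(v)$ is handled in time $O(h)$ by walking up the trie. These scales sum to
less than $2d(v)$, and the tag takes time $O(d(v))$. So compression takes time
$O(n)$, as it does for LZ78.

\paragraph{Other word sizes and alphabets.}
The bound $m<n/8$ served only to save three bits per cell. Suppose instead that the
alphabet is arbitrary, with symbols of $O(1)$ words, and that LZ78 is charged $w$
bits per index for some known $w$ with $m<2^w$. Use $w+1$ bits for each number, and
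double the width of the counters, which suffices because $n\le m^2$. The same proof
gives the same access time and the ratio $1+O(\eps+1/\log n)$. In this variant of the
model, then, we obtain the ratio $1+O(\eps)$ when $\eps=\Omega(1/\log n)$.

\end{document}
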